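\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}\newcommand{\B}{\mathbb B}
\newcommand{\T}{\mathcal T}\newcommand{\TC}{\mathcal{TC}}
\newcommand{\K}{\mathcal K}\newcommand{\Z}{\mathcal Z}
\newcommand{\Nb}{\mathsf N}\newcommand{\one}{\mathbf 1}
\newcommand{\full}{\mathrm{full}}\newcommand{\causal}{\mathrm{causal}}
\newcommand{\mask}{\mathrm{mask}}
\DeclareMathOperator{\PL}{PL}\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\MH}{MH}\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\Inf}{Inf}

\title{Smooth Transformers of Any Width and Any Context Length\\
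Are Learnable at a Nearly Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider all softmax transformers of a given depth with norm-bounded weights, an analytic activation function and tokens in $[-1,1]^d$, with no limit on the width, the number of heads or the context length. This class has infinitely many parameters and an infinite-dimensional domain. Parameter counts and derivative estimates give no bound for it, and norm-based covering arguments give entropies polynomial in $1/\varepsilon$.

We show that its metric entropy is $\varepsilon^{-o(1)}$, and we determine the $o(1)$ up to constant factors. The answer depends on the attention mask. With $n=\log(1/\varepsilon)$, the logarithm of the entropy is of order $n^{d/(d+1)}$ for full attention, $n\log\log n/\log n$ for causal attention, and $n/(\log^{(L-1)}n)^{1/d}$ for arbitrary masks at depth $L$. Consequently, the minimax squared prediction error along a single trajectory of length $N$ is $N^{-1+o(1)}$, without any mixing or stationarity assumption. With ReLU in place of Swish or GeLU it is at least $N^{-1/2-o(1)}$. The same analysis gives derivative bounds of optimal order, and an $\mathcal O(1/\sqrt N)$ generalization gap on contracting Markov chains that does not depend on the context length.
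\end{abstract}

\section{Introduction}

A transformer \cite{Vaswani} applies one set of weights to contexts of every length, and it is often so wide that the number of these weights says little about what it can learn. One would therefore like to know its statistical complexity when neither the width nor the context length is fixed. The available guarantees have at least one of three limitations.
\begin{itemize}
\item[(i)] \textbf{Dependence on size.} Parameter counting gives a fast rate, with a constant that grows with the width and the number of heads.
\item[(ii)] \textbf{Dependence on context length.} Smoothness arguments treat $M$ tokens as $Md$ real variables, and their constants grow very quickly with $M$.
\item[(iii)] \textbf{Slow rates.} Norm-based covering bounds largely avoid (i) and (ii), but they give entropies of order $\varepsilon^{-2}$, and hence squared errors of order $N^{-1/2}$.
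\end{itemize}
Limmer, Kratsios, Yang, Saqur and Horvath \cite{Limmer} proposed to explain the generalization of transformers on dependent data by their smoothness. They bound the derivatives of every order $s$ of a realistic transformer and place the class in a $C^s$-ball. The radius of that ball depends on all the widths and, for a single block, already contains a power $s^4$ of the attention bound. Their rate $\operatorname{polylog}(N)/\sqrt N$ requires $s\ge Md/2$. This leaves open what smoothness is worth for wide models on long contexts.

We answer this question. A learner observes contexts $Z_1,Z_2,\dots$ from an arbitrary process, with noisy labels whose conditional mean is $\T^\star(Z_t)$ for an unknown transformer $\T^\star$. Its performance is the mean squared error of its predictions of $\T^\star(Z_t)$ over the first $N$ steps. Let $\mathcal M_N$ be the minimax value of this error.

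\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:entropy}) gives matching upper and lower bounds on the metric entropy of norm-bounded smooth transformers of depth $L$, taken over all widths, all numbers of heads and all context lengths at once. For $d,L\ge2$ and the Swish activation, for example, it yields the following rates (Theorem~\ref{thm:minimax}). Here $\log^{(L)}$ is the $L$-fold iterated logarithm.
\begin{center}
\begin{tabular}{ll}
\toprule
Attention & Minimax error $\mathcal M_N$\\
\midrule
full (encoders) & $N^{-1}\exp\big(\Theta((\log N)^{d/(d+1)})\big)$\\[2pt]
causal (decoders) & $N^{-1+\Theta(\log\log\log N/\log\log N)}$\\[2pt]
arbitrary masks (sparse and graph attention) & $N^{-1+\Theta((\log^{(L)}N)^{-1/d})}$\\
\bottomrule
\end{tabular}
\end{center}
All three rates are $N^{-1+o(1)}$, and none is $\operatorname{polylog}(N)/N$. Smoothness is responsible: with ReLU and the same weight constraints, the error is at least $N^{-1/2-o(1)}$ (Proposition~\ref{prop:relu}).

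\emph{Further consequences.} We also remove the widths and the context length from both main estimates of \cite{Limmer}. Derivatives of order $s$ are at most $s!\,C^{s+1}$ (Theorem~\ref{thm:derivatives}). On a contracting Markov chain, the generalization gap is $\mathcal O(1/\sqrt N)$ with no logarithmic factor, even when the context is longer than the number of training examples (Theorem~\ref{thm:gap}).

\subsection{Related Work}

\paragraph{Capacity of transformers.}
Norm-based covering bounds of order $\varepsilon^{-2}$ were proved in \cite{Edelman} and made independent of the context length in \cite{Trauger}. Recent refinements use offset Rademacher complexity and ranks \cite{Li}, or Schatten norms \cite{Sakai}. These bounds depend only mildly on the token dimension, which is an advantage over ours. Bounds that grow with the number of parameters appear in \cite{Kong}, in \cite{Yang} for hard attention, and in \cite{Dooley} for arbitrary real weights. Our constraint on the row sums of the weights goes back to \cite{Bartlett}.

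\paragraph{Learning from unbounded contexts.}
Viewing attention as a function of the empirical measure of the tokens is standard; see \cite{Castin}. Kawata and Suzuki \cite{Kawata} obtain minimax rates for Lipschitz functionals of this measure, and Furuya, de Hoop and Peyr\'e \cite{Furuya} treat causal transformers across context lengths. For their target classes the rates are slower than every power. Theorem~\ref{thm:entropy} shows that the functions computed by norm-bounded smooth transformers form a much smaller class.

\paragraph{Entropy of holomorphic functions.}
In a fixed number of variables, bounded holomorphic functions have polylogarithmic entropy \cite{Kolmogorov}. In infinitely many variables, summability of Taylor coefficients is the method of Cohen, DeVore and Schwab \cite{Cohen}; see \cite{Hoang} for entropy and minimax rates of holomorphic operators. Our Lemma~\ref{lem:taylor} is a version of that method designed to be iterated, and its sharpest case is the usual generating-function estimate for vector partitions. The nested averages that arise for arbitrary masks are related to the iterated degree measures of \cite{Grebik}. The lower bounds use Mhaskar's extraction of monomials from a smooth activation \cite{Mhaskar} and, for ReLU, a discrete form of Barron's Fourier representation \cite{Barron}.

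\section{Background and Preliminaries}

\subsection{Admissible Data-Generating Processes}

Let $\I=[-1,1]^d$. A \emph{context} $z$ consists of a length $M\ge1$, tokens $x_1,\dots,x_M\in\I$, and a \emph{mask}: nonempty sets $\Nb(i)\subseteq[M]$ of positions to which $i$ attends. Bounded positional encodings may be counted among the $d$ coordinates. We write $\Z_\full$ for the contexts with $\Nb(i)=[M]$, $\Z_\causal$ for those with $\Nb(i)=[i]$, and $\Z_\mask$ for all contexts. Each of these sets contains all lengths.

Our prediction bounds allow any process of contexts. The following assumption, which is the contraction hypothesis of \cite{Limmer} imposed on single tokens, is used only in Theorem~\ref{thm:gap}.

\begin{assumption}[Contracting tokens]\label{ass:chain}
$(X_t)_{t\ge1}$ is a Markov chain on $\I$ with any initial law, and for some $\kappa<1$ its kernel satisfies $\mathcal W_1(P(x,\cdot),P(x',\cdot))\le\kappa\|x-x'\|_2$.
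\end{assumption}

\subsection{The Transformer Model}

Vectors carry the norm $\|\cdot\|_\infty$. Matrices carry the induced operator norm, which is the largest $\ell_1$-norm of a row. We use the blocks of \cite{Limmer}, with a mask added.

\paragraph{Perceptron and layer norm.}
A perceptron layer is $\PL(u)=W_1u+W_2\,\sigma(W_3u+b)$, with $\sigma$ applied coordinatewise. For $u\in\R^F$ and a strength $\omega\in[0,1]$, put $\bar u=\frac\omega F\sum_ju_j$ and
\[
\LN(u)_i=\gamma_i\,\frac{u_i-\bar u}{\big(1+\frac\omega F\sum_j(u_j-\bar u)^2\big)^{1/2}}+\beta_i .
\]

\paragraph{Multi-head attention.}
Head $a$ has the score $\score_a(u,v)=\langle W_Q^au,W_K^av\rangle/\sqrt{d_K}$, and
\[
\MH(h)_i=W_O\Bigg(\frac{\sum_{j\in\Nb(i)}e^{\score_a(h_i,h_j)}W_V^ah_j}{\sum_{j\in\Nb(i)}e^{\score_a(h_i,h_j)}}\Bigg)_a ,
\]
where $W_O$ acts on the concatenated outputs of the heads.

\paragraph{Transformer.}
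Tokens are embedded by a perceptron layer, $h_i^0=\PL(x_i)$. With separate parameters in every layer,
\[
h^l_i=\LN\circ\PL\circ\LN\big(h_i^{l-1}+\MH(h^{l-1})_i\big)\quad(1\le l\le L),
\qquad \T(z)=\langle w_{\rm out},h^L_M\rangle .
\]

\begin{definition}[The class $\TC$]
Fix $d$, $L$, $\sigma$ and $B\ge1$. The class $\TC$ consists of all such transformers, of all widths and with any numbers of heads, in which $W_1,W_2,W_3,W_V^a,W_O,b,\gamma,\beta$ have norm at most $B$, $\|w_{\rm out}\|_1\le B$, and $|\score_a(u,v)|\le B\|u\|_\infty\|v\|_\infty$ for real $u,v$.
\end{definition}

The constraints concern one row or one head at a time. The total weight of a layer is unrestricted.

\subsection{Setting}

\begin{setting}[Standing assumptions]\label{set}
The activation $\sigma:\R\to\R$ is real analytic. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,L,B,\sigma$.
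\end{setting}

For lower bounds, $\sigma$ must not be too close to a polynomial. Let
\[
\tau_k=\min_{0\le m\le k}\ \max_{|b|\le1}\ \frac{|\sigma^{(m)}(b)|}{m!}.
\]
We call $\sigma$ \emph{nondegenerate} if $\tau_k\ge c^{k+1}$ for all $k$, and \emph{weakly nondegenerate} if $\tau_k\ge(k+2)^{-C(k+1)}$ for all $k$. Swish, softplus, $\tanh$ and the logistic function are nondegenerate, and GeLU is weakly nondegenerate (Appendix~\ref{app:activations}).

For $\star\in\{\full,\causal,\mask\}$, let $H_\star(\varepsilon)$ be the logarithm of the least size of an $\varepsilon$-net of $\TC$ in the supremum norm on $\Z_\star$. Define
\begin{equation}\tag{rate}
\psi_\full(n)=n^{\frac d{d+1}},\qquad
\psi_\causal(n)=\frac{n\log\log n}{\log n},\qquad
\psi_\mask(n)=\frac{n}{(\log^{(L-1)}n)^{1/d}} .
\end{equation}

\section{Main Results}

\subsection{Analytic Results: Derivatives and Metric Entropy}

\begin{theorem}[Derivatives of all orders]\label{thm:derivatives}
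In Setting~\ref{set} there is $C=C(L,B,\sigma)$ such that, for every $\T\in\TC$, every length $M$, every mask and every multi-index $\alpha$,
\[
\sup_{\I^M}|D^\alpha\T|\le\alpha!\,C^{|\alpha|+1}.
\]
If $\sigma$ is nondegenerate, some $\T\in\TC$ has, for every $s$, a derivative of order $s$ of size at least $s!\,c^{s+1}$.
\end{theorem}

Even these optimal estimates do not control the entropy uniformly in $M$: the $M$ coordinate functions $x_{1,1},\dots,x_{M,1}$ satisfy them and are far apart. The next theorem also uses the fact that positions interact only through averages.

\begin{theorem}[Metric entropy of transformers]\label{thm:entropy}
In Setting~\ref{set}, let $d,L\ge2$ and $\star\in\{\full,\causal,\mask\}$. For all sufficiently small $\varepsilon$,
\[
\log H_\star(\varepsilon)\ \lesssim\ \psi_\star\big(\log(1/\varepsilon)\big).
\]
In particular $H_\star(\varepsilon)\le\varepsilon^{-o(1)}$. If $\sigma$ is nondegenerate, then
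\[
\log H_\star(\varepsilon)\ \asymp\ \psi_\star\big(\log(1/\varepsilon)\big).
\]
For $\star=\causal$, weak nondegeneracy suffices.
\end{theorem}

At depth $L=1$ the proof gives the rate $\psi_\full$ for all three kinds of mask.

\subsection{Statistical Results: Learning From a Single Trajectory}

Put $\bar Y=1+\sup_{\T\in\TC}\|\T\|_\infty$, which is finite. A process $(Z_t,Y_t)_{t\ge1}$ in $\Z_\star\times[-\bar Y,\bar Y]$ is \emph{admissible} if, for some $\T^\star\in\TC$ and all $t$,
\[
\E\big[Y_t\mid Z_1,Y_1,\dots,Z_{t-1},Y_{t-1},Z_t\big]=\T^\star(Z_t).
\]
The contexts may overlap, grow, or contain the whole past. A learner outputs $\widehat Y_t$ as a function of the same conditioning variables. Define
\[
\mathcal M_N^\star=\inf_{\text{learners}}\ \sup_{\text{admissible processes}}\ \frac1N\sum_{t=1}^N\E\big(\widehat Y_t-\T^\star(Z_t)\big)^2 .
\]

\begin{theorem}[Minimax pathwise prediction]\label{thm:minimax}
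In Setting~\ref{set}, let $d,L\ge2$. For all large $N$,
\[
\mathcal M_N^\star\le N^{-1}\exp\big(C\psi_\star(\log N)\big)=N^{-1+o(1)}.
\]
Under the nondegeneracy hypotheses of Theorem~\ref{thm:entropy}, also $\mathcal M_N^\star\ge N^{-1}\exp(c\,\psi_\star(\log N))$. This lower bound already holds for i.i.d.\ data.
\end{theorem}

\begin{proposition}[Smoothness is necessary]\label{prop:relu}
Let $\sigma=\mathrm{ReLU}$ and $d,L\ge1$. For every $\star$ and every $\eta>0$ there is $c_\eta>0$ such that $\mathcal M_N^\star\ge c_\eta N^{-1/2-\eta}$ for all $N$.
\end{proposition}

We finally return to the generalization gap studied in \cite{Limmer}. Fix $M$ and a mask, and let $Z_t$ be the window $(X_t,\dots,X_{t+M-1})$. For $g:\I^M\to\R$, let $\Inf(g)$ be the sum over $j\in[M]$ of the Lipschitz constant of $g$ in the $j$th token. Given a loss $\ell$ and a target $f^\star$, set
\[
\mathcal R_t(\T)=\E\,\ell\big(\T(Z_t),f^\star(Z_t)\big),\qquad
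\mathcal R^{(N)}(\T)=\frac1N\sum_{t=1}^N\ell\big(\T(Z_t),f^\star(Z_t)\big).
\]
The risk $\mathcal R_\infty$ refers to the stationary chain.

\begin{theorem}[Future generalization for every context length]\label{thm:gap}
In Setting~\ref{set} and under Assumption~\ref{ass:chain}, let $\ell\in C^2(\R^2)$, $\|f^\star\|_\infty\le1$ and $\Inf(f^\star)\le1$. With probability at least $1-\delta$,
\[
\sup_{N\le t\le\infty}\ \sup_{\T\in\TC}\big|\mathcal R_t(\T)-\mathcal R^{(N)}(\T)\big|
\le\frac{C}{1-\kappa}\sqrt{\frac{\log(2/\delta)}{N}},
\]
where $C$ depends only on $d,L,B,\sigma,\ell$.
\end{theorem}

The chain of windows needs at least $M$ steps to forget its initial state. Nevertheless $M$ does not appear in the bound, because the influences of all the tokens on a transformer add up to a constant.

\section{Discussion: Implications of Architecture Choices}

\paragraph{I) Activation function.}
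Reaching squared error $\eta$ takes $\eta^{-1-o(1)}$ samples with Swish or GeLU, and at least $\eta^{-2+o(1)}$ samples with ReLU. Among nondegenerate analytic activations, the choice affects only the constant in front of $\psi_\star$.

\paragraph{II) Mask and depth.}
Under full attention, all layers depend on the context through one empirical measure and the current token, and depth does not change the rate. A second causal layer can also inspect the path of prefix averages. This raises the entropy above that of every encoder class, whatever finite-dimensional positional encoding the encoder receives. Further causal layers affect only constants, since prefix averages move slowly. Arbitrary masks allow unrestricted averages of averages, and each layer adds one iteration to the logarithm.

\paragraph{III) Context length.}
All our lower bounds for Theorem~\ref{thm:entropy} use contexts of length at most $\log^3(1/\varepsilon)$. Longer contexts therefore change $\log H_\star(\varepsilon)$ by at most a constant factor.

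\paragraph{IV) Limitations.}
The results are asymptotic in $\varepsilon$ and $N$ for fixed $d$, $L$ and $B$. The constants grow quickly with these three quantities, and we do not claim useful numerical values at practical sample sizes. The learner in Theorem~\ref{thm:minimax} aggregates over a net and is not efficient. For GeLU all upper bounds hold, but we prove a matching lower bound only for causal attention.

\appendix

\section{Notation}

Constants may change from line to line. Banach spaces are complex, and products carry the maximum norm. The open $\rho$-neighbourhood of a set $S$ is $S_\rho$. The Banach space of bounded holomorphic maps $\Omega\to\B$ is $H^\infty(\Omega;\B)$. We write $m^{<l}=(m^1,\dots,m^{l-1})$, and similarly $m^{\le l}$ and $\K^{<l}$. For $\alpha\in\mathbb N_0^d$, $T_\alpha$ is the tensor product Chebyshev polynomial, so $|T_\alpha|\le1$ on $\I$.

\section{Supporting Technical Results}

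\subsection{Holomorphic Maps}

\begin{definition}
Let $C\ge1$. A Banach-valued map $\Gamma$ on a subset $S$ of a Banach space is \emph{$C$-holomorphic} if it extends to a holomorphic map on $S_{1/C}$ bounded by $C$.
\end{definition}

We use three standard facts.
\begin{itemize}
\item[(H1)] If $y\in S$ and $\|y'-y\|<1/C$, then $\|\Gamma(y')-\Gamma(y)\|\le2C^2\|y'-y\|$. This is the Schwarz lemma on the complex line through $y$ and $y'$.
\item[(H2)] If $\Gamma'$ is $C$-holomorphic on a set containing $\Gamma(S)$, then $\Gamma'\circ\Gamma$ is $2C^3$-holomorphic on $S$. This follows from (H1).
\item[(H3)] If $\Gamma$ is $C$-holomorphic on $\I\times S$, then $\Gamma(x,m)=\sum_\alpha e^{-c|\alpha|}T_\alpha(x)\Gamma_\alpha(m)$, where $c=c(C)>0$ and every $\Gamma_\alpha$ is $2^dC$-holomorphic on $S$. This is Cauchy's estimate on a Bernstein polyellipse inside $\I_{1/C}$.
\end{itemize}

\subsection{Dictionaries}

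\begin{definition}
A \emph{dictionary} on a set $\Z$ is a countable family $\Phi=(\varphi_a)$ of real functions on $\Z$ with $\sum_a\|\varphi_a\|_\infty<\infty$. Its \emph{size} at exponent $\theta>0$ is
\[
|\Phi|_\theta=\sum_a\|\varphi_a\|_\infty^\theta .
\]
It \emph{dominates} a map $y$ from $\Z$ to a Banach space if $y=\sum_a\varphi_av_a$ for some vectors with $\|v_a\|\le1$.
\end{definition}

Below, the vectors and their Banach space will depend on the transformer. \emph{The dictionaries never will.} A tuple of maps is dominated by the union of their dictionaries, and $|\Phi|_{2\theta}\le|\Phi|_\theta^2$. Suppose that $(\Pi y)(z)=\sum_{z'}\pi(z,z')y(z')$ is a finite sum with real weights and $\sum_{z'}|\pi(z,z')|\le\lambda$. Then $\Pi\Phi$ dominates $\Pi y$, and
\begin{equation}\label{eq:average}
|\Pi\Phi|_\theta\le\lambda^\theta|\Phi|_\theta .
\end{equation}
The next lemma describes the effect of a nonlinear map.

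\begin{lemma}[Holomorphic images]\label{lem:taylor}
Let $\Phi$ be a dictionary, $C\ge1$ and $0<\theta\le1/4$. In each case below there is a dictionary $\Phi'$, depending only on the stated data, that dominates $\Gamma\circ y$ whenever $\Phi$ dominates $y$ and $\Gamma$ is $C$-holomorphic on $y(\Z)$.
\begin{itemize}
\item[(a)] If $|\Phi|_\theta\le1/(8C)$, then $|\Phi'|_{2\theta}\le2C$.
\item[(b)] If $|\Phi|_\theta\le A$ with $A\ge1$, then $\log|\Phi'|_{2\theta}\le C_0(CA/\theta)^3$, with $C_0$ absolute.
\item[(c)] If $\Phi$ consists of $d$ functions bounded by $1$ and a family $(\varphi_\alpha)_{\alpha\in\mathbb N_0^d}$ with $\|\varphi_\alpha\|_\infty\le Ce^{-c|\alpha|}$, then $\log|\Phi'|_\theta\le C'\theta^{-d}$, with $C'=C'(C,c,d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Order $\Phi$ so that $t_a=\|\varphi_a\|_\infty$ is nonincreasing, adding zero functions if it is finite. Choose $J\ge0$ with
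\begin{equation}\label{eq:tail}
\sum_{a>J}t_a^{1/2}\le\frac1{8C}.
\end{equation}
Partition $\Z$ into at most $(1+16CJt_1)^J$ cells, on each of which $\varphi_1,\dots,\varphi_J$ vary by at most $1/(8CJ)$. Pick a point $z_Q$ in each cell $Q$. Put
\[
(R_a,r_a)=\begin{cases}\big(1/(4CJ),\ 1/2\big),&a\le J,\\[2pt] \big(2t_a^{1/2},\ t_a^{1/2}\big),&a>J,\end{cases}
\qquad
\zeta_a(z)=\frac{\varphi_a(z)-\varphi_a(z_Q)}{R_a}\quad(z\in Q),
\]
with $0/0=0$. Then $|\zeta_a|\le r_a\le1/2$ and $\sum_aR_a\le1/(2C)$.

Let $y=\sum_a\varphi_av_a$. The map $\zeta\mapsto\Gamma\big(y(z_Q)+\sum_aR_a\zeta_av_a\big)$ is holomorphic and bounded by $C$ on the unit polydisc. By Cauchy's estimate, all its Taylor coefficients have norm at most $C$. Since $\sum_ar_a<\infty$, its Taylor series converges absolutely at $\zeta(z)$. The sum equals $\Gamma(y(z))$: truncate $\zeta(z)$ to finitely many coordinates and use continuity. Hence
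\[
\Phi'=\big\{C\,\one_Q\,\zeta^\nu:\ Q\text{ a cell},\ \nu\text{ a finitely supported multi-index}\big\}
\]
dominates $\Gamma\circ y$, and for $0<\vartheta\le1$,
\begin{equation}\label{eq:euler}
|\Phi'|_\vartheta\le C\,(1+16CJt_1)^J\prod_a(1-r_a^\vartheta)^{-1}.
\end{equation}

(a) Here $t_a^{1/2}\le t_a^\theta$, so we may take $J=0$. At $\vartheta=2\theta$ the product is at most $(1-|\Phi|_\theta)^{-1}\le2$.

(b) We have $t_a\le(A/a)^{1/\theta}$, and so $t_a^{1/2}\le(A/a)^2$ for $a\ge A$. Thus $J=\lceil8CA^2\rceil$ satisfies \eqref{eq:tail}. For $r\le1/2$ we have $-\log(1-r^\vartheta)\le2r^\vartheta/\vartheta$. At $\vartheta=2\theta$ the logarithm of the product is therefore at most $(J+A)/\theta$. Insert this and $t_1\le A^{1/\theta}$ into \eqref{eq:euler}.

(c) We may take $J$ constant. Apart from at most $J+d$ factors, each at most $2/\theta$, we have $r_\alpha\le e^{-c'(1+|\alpha|)}$ for some $c'>0$. Since $\sum_\alpha e^{-s(1+|\alpha|)}=e^{-s}(1-e^{-s})^{-d}\le C_ds^{-d}$ for all $s>0$,
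\[
\log\prod_\alpha(1-r_\alpha^\theta)^{-1}
=\sum_{p\ge1}\frac1p\sum_\alpha r_\alpha^{p\theta}
\le C_d\sum_{p\ge1}\frac{(c'p\theta)^{-d}}p\le C'\theta^{-d}.\qedhere
\]
\end{proof}

\begin{lemma}[From dictionaries to entropy]\label{lem:entropy}
Let $\Phi$ dominate a class of real functions bounded by $C$, and let $|\Phi|_\theta\le\Lambda$, where $\theta\le1/2$ and $\Lambda\ge1$. For $n\ge1$, the entropy $H$ of this class in the supremum norm satisfies
\[
\log H(e^{-n})\le2\theta n+2\log\Lambda+\log n+C',
\]
where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Put $\varepsilon=e^{-n}$ and $t=(\varepsilon/4\Lambda)^2$. The functions in $\Phi$ of norm at most $t$ have total norm at most $\Lambda t^{1-\theta}\le\varepsilon/4$. The others number at most $J=\Lambda t^{-\theta}\le4\Lambda^2\varepsilon^{-2\theta}$. The class is thus within $\varepsilon/4$ of a ball of radius $C+1$ in a normed space of dimension at most $J$. That ball has an $\varepsilon/4$-net of size at most $(1+8(C+1)/\varepsilon)^J$. Moving the centres into the class gives an $\varepsilon$-net.
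\end{proof}

\subsection{The Activation Functions}\label{app:activations}

Write $\sigma_m=\sigma^{(m)}/m!$. By analyticity, $|\sigma_{m+1}|$ and $|\sigma_m''|$ are at most $C^{m+1}$ on $[-1,1]$. Comparing $\sigma_m$ at $0$ and at $|\sigma_{m+1}(0)|/C^{m+1}$ by Taylor's formula gives
\[
\max_{|b|\le1}|\sigma_m(b)|\ge\frac{\sigma_{m+1}(0)^2}{4C^{m+1}} .
\]
It is therefore enough to bound the Taylor coefficients at $0$ from below for all $m\ge1$ of one parity. The partial fraction expansion of $\tanh$ gives $|\sigma_m(0)|\ge(2/\pi)^{m+1}$ for odd $m$. The logistic function is $(1+\tanh(t/2))/2$, Swish is $t$ times the logistic function, and softplus is its antiderivative. All four are thus nondegenerate. For GeLU, $|\sigma_{2j+2}(0)|=\big(\sqrt{2\pi}\,2^jj!\,(2j+1)\big)^{-1}$, which gives weak nondegeneracy.

\section{Proof of Theorems~\ref{thm:derivatives} and~\ref{thm:entropy}}

Step~0 writes a transformer as an alternation of holomorphic maps and plain averages. Averages do not increase the size of a dictionary, while each use of Lemma~\ref{lem:taylor}(b) or (c) exponentiates it. Full attention needs one exponentiation (Step~1), and arbitrary masks need $L$ (Step~2). For causal attention, a decomposition into short windows keeps the number at two for every depth (Step~3). Step~4 proves the lower bounds. Throughout, $\theta$ is small enough that all exponents which occur are at most $1/4$.

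\subsection{Step 0: A Normal Form}

\begin{lemma}\label{lem:normal}
There is $C=C(L,B,\sigma)$ with the following property. For every $\T\in\TC$ there are Banach spaces $\B_l$, convex sets $\K^l\subseteq\B_l$ bounded by $C$, and $C$-holomorphic maps
\[
G_l:\I\times\K^{<l}\to\K^l\quad(1\le l\le L),\qquad G_{L+1}:\I\times\K^{\le L}\to\R,
\]
such that, on every context,
\begin{equation}\label{eq:normal}
m_i^l=\frac1{|\Nb(i)|}\sum_{j\in\Nb(i)}G_l(x_j,m_j^{<l}),\qquad \T(z)=G_{L+1}(x_M,m_M^{\le L}).
\end{equation}
\end{lemma}

\begin{proof}
On a real cube $[-R,R]^F$, both $\PL$ and $\LN$ are $C$-holomorphic with $C$ independent of $F$. For $\PL$ this holds because $\sigma$ is holomorphic near each compact interval. For $\LN$, the mean and the variance are averages of polynomials, and hence are bounded on complex balls independently of $F$. The variance is nonnegative at real points, and $(1+t)^{-1/2}$ is holomorphic and bounded within $1/2$ of $[0,\infty)$. Now apply (H2).

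Suppose that the inputs of block $l$ lie in a real cube $\mathcal Q$ of radius $R$. Let $\Omega$ be the open complex ball of radius $R+1$, and define
\[
\Psi_l(v)=\Big[\,u\mapsto\big(e^{\score_a(u,v)},\ e^{\score_a(u,v)}W_V^av\big)_a\Big]\ \in\ \B_l:=H^\infty(\Omega;\ell_\infty).
\]
For complex arguments $|\score_a(u,v)|\le4B\|u\|_\infty\|v\|_\infty$, so $\Psi_l$ is $C$-holomorphic on $\mathcal Q$. Let $\K^l$ be the convex hull of $\Psi_l(\mathcal Q)$.

The evaluation map $(u,m)\mapsto m(u)=(p_a,q_a)_a$ is $C$-holomorphic on $\mathcal Q\times\K^l$. On this set its values are real, with $p_a\ge e^{-BR^2}$ and $\|q_a/p_a\|_\infty\le BR$. By (H2),
\[
F_l(u,m)=\LN\circ\PL\circ\LN\big(u+W_O(q_a/p_a)_a\big)
\]
is $C$-holomorphic on $\mathcal Q\times\K^l$. It maps this set into a real cube whose radius depends only on $R,B,\sigma$, and we use that cube for block $l+1$.

Let $U_0$ be the embedding, and put
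\[
U_l(x,m^{\le l})=F_l\big(U_{l-1}(x,m^{<l}),m^l\big),\qquad
G_l=\Psi_l\circ U_{l-1},\qquad G_{L+1}=\langle w_{\rm out},U_L\rangle .
\]
Induction on $l$ gives $h_i^l=U_l(x_i,m_i^{\le l})$, and (H2) gives the holomorphy.
\end{proof}

We abbreviate $y_i^l=(x_i,m_i^{\le l})$.

\begin{proof}[Proof of Theorem~\ref{thm:derivatives}]
Move every token by a complex vector of norm less than $\rho=(2C^2)^{-L-1}$. By (H1), \eqref{eq:normal} and induction, each $y_i^l$ moves by less than $(2C^2)^l\rho<1/C$. So $\T$ is holomorphic and bounded by $C$ on the polydisc of radius $\rho$ around each point of $\I^M$. Cauchy's estimate gives the upper bound. For the lower bound, take $\T(z)=\sigma(x_{M,1})$, which is an embedding followed by identity blocks.
\end{proof}

\subsection{Step 1: Full Attention}

Here $m_i^l=m^l$ does not depend on $i$. Expand each $G_l$ by (H3), and set
\[
y=\big(x_M,(\mu_\alpha)_\alpha\big)\in\ell_\infty,\qquad
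\mu_\alpha=e^{-c|\alpha|/2}\,\frac1M\sum_{j\le M}T_\alpha(x_j).
\]
Then
\[
m^l=\sum_\alpha e^{-c|\alpha|/2}\mu_\alpha\,G_{l,\alpha}(m^{<l}).
\]
The right side is $C$-holomorphic on $\{\|y\|_\infty\le1\}\times\K^{<l}$. By (H2) and induction on $l$, $\T$ is a $C$-holomorphic function of $y$ on $y(\Z_\full)$. The coordinates of $y$ form a dictionary that dominates $y$ and satisfies Lemma~\ref{lem:taylor}(c). Lemma~\ref{lem:entropy} now gives
\[
\log H_\full(e^{-n})\lesssim\theta n+\theta^{-d}+\log n .
\]
Take $\theta=n^{-1/(d+1)}$.

\subsection{Step 2: Arbitrary Masks}

We work on the set of pairs consisting of a context and a position $i$. By (H3) and \eqref{eq:average}, $y^1_i$ is dominated by a dictionary as in Lemma~\ref{lem:taylor}(c). So $(y^1_i,G_2(y^1_i))$ is dominated by a dictionary $\Phi^1$ with $|\Phi^1|_\theta\le\exp(C\theta^{-d})$.

Suppose that $\Phi^{l-1}$ dominates $(y_i^{l-1},G_l(y_i^{l-1}))$. By \eqref{eq:normal} and \eqref{eq:average}, a dictionary of at most twice its size dominates $y_i^l$. Lemma~\ref{lem:taylor}(b) then gives a dictionary $\Phi^l$ for $(y_i^l,G_{l+1}(y_i^l))$. By induction,
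\[
|\Phi^l|_{2^{l-1}\theta}\le\exp^{(l)}(C\theta^{-d}),
\]
where $\exp^{(l)}$ is the $l$-fold exponential. Hence
\[
\log H_\mask(e^{-n})\lesssim\theta n+\exp^{(L-1)}(C\theta^{-d})+\log n .
\]
For $L\ge2$, choose $\theta$ so that the middle term equals $\sqrt n$. Then $\theta\asymp(\log^{(L-1)}n)^{-1/d}$, as required.

\subsection{Step 3: Causal Attention}

Set
\[
\Delta=(c_0\theta^d)^{1/\theta},
\]
where $c_0$ is a small constant fixed below. Note that $1/\theta\le1/\Delta$. Call a dictionary \emph{cheap} if $|\Phi|_{2^j\theta}\le\Delta^{-C}$ for some integer $0\le j\le C$, with $C$ independent of $\theta$. Since $|\Phi|_{2\theta}\le|\Phi|_\theta^2$, a union of $\Delta^{-C}$ cheap dictionaries with common constants is cheap.

\paragraph{Transition maps.}
Consider a window $(a,b]$ of positions, with $0\le a<b$. Given an initial state $s\in\K^{\le L}$, define, by induction on $l$,
\[
s_i^l(s)=\frac ai\,s^l+\frac1i\sum_{a<j\le i}G_l\big(x_j,s_j^{<l}(s)\big)\quad(a<i\le b),
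\qquad
E^l(s^{<l})=\frac1{b-a}\sum_{a<j\le b}G_l\big(x_j,s_j^{<l}(s)\big).
\]
By convexity, $s_i^l(s)\in\K^l$. As in the proof of Theorem~\ref{thm:derivatives}, these formulas remain holomorphic and bounded when $s$ and the tokens move by less than a constant $\rho>0$. We take $\rho$ to be at most half the radius of holomorphy of the $G_l$. Thus $E^l$ is an element of norm at most $C$ in $H^\infty((\K^{<l})_\rho;\B_l)$. With $\lambda=1-a/b$, the true states satisfy
\begin{equation}\label{eq:transition}
m_b^l=(1-\lambda)\,m_a^l+\lambda\,E^l(m_a^{<l}).
\end{equation}
For $a=0$ the initial state is irrelevant, and we put $m_0=m_1$. For an empty window we put $\lambda=0$ and $E=0$.

Call a window \emph{short} if $a<b\le(1+\Delta)a$, and \emph{early} if $b=a+1$ and $a<1/\Delta$.

\begin{lemma}[One window]\label{lem:window}
On the set of short, early and empty windows together with their tokens, $(\lambda,E^1,\dots,E^L)$ is dominated by a cheap dictionary.
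\end{lemma}

\begin{proof}
The function $\lambda$ dominates itself. For an early window with $a$ fixed, $E^l$ is a $C$-holomorphic function of one token. By (H3) it has a dictionary of size at most $C\theta^{-d}$ at exponent $\theta$. Extend these dictionaries by zero and take the union over the at most $1+1/\Delta$ values of $a$. The union is cheap.

For short windows, work on the set of all token sequences and pairs $a<i\le(1+\Delta)a$. Consider the displacement $D_i^l(s)=s_i^l(s)-s^l$ as an element of $H^\infty((\K^{\le l})_\rho;\B_l)$. It satisfies
\begin{equation}\label{eq:displacement}
D_i^l(s)=\frac1i\sum_{a<j\le i}\big(g_j^l(s^{<l})-s^l\big),\qquad
g_j^l(s^{<l})=G_l\big(x_j,\ s^{<l}+D_j^{<l}(s)\big).
\end{equation}
The weights in this sum add up to at most $\Delta$, so $\|D_i^l\|\le C\Delta$. By the choice of $\rho$, the map
\[
(x,D)\mapsto\big[s\mapsto G_l(x,s+D(s))\big]
\]
is $C$-holomorphic on the product of $\I$ with a ball of constant radius around $0$. For small $\theta$ this ball contains all the $D_j^{<l}$. Expand the map by (H3), and let $C_1$ be a constant such that all the coefficient maps are $C_1$-holomorphic.

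We claim that $D^l$ has a dictionary of size at most $1/(8C_1L)$ at exponent $2^l\theta$. Assume this for all smaller $l$. All functions in those dictionaries have norm at most $1$, so their union has size at most $1/(8C_1)$ at exponent $2^{l-1}\theta$. For $l=1$ the union is empty. Lemma~\ref{lem:taylor}(a) gives one dictionary $\Phi'$, with $|\Phi'|_{2^l\theta}\le2C_1$, that serves for all the coefficient maps. Therefore $g_i^l$ is dominated by
\[
\big\{e^{-c|\alpha|}\,T_\alpha(x_i)\,\varphi':\ \alpha\in\mathbb N_0^d,\ \varphi'\in\Phi'\big\},
\]
which has size at most $C\theta^{-d}$ at exponent $2^l\theta$. Add one constant function for the term $-s^l$. By \eqref{eq:displacement} and \eqref{eq:average}, $D^l$ has a dictionary of size at most $C\Delta^\theta\theta^{-d}=Cc_0$. This proves the claim when $c_0$ is small enough.

Finally, $E^l$ is an average of the $g_j^l$, so it has a dictionary of size at most $C\theta^{-d}$ at exponent $2^l\theta$.
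\end{proof}

\begin{lemma}[The whole prefix]\label{lem:prefix}
For $0\le l\le L$ there is a cheap dictionary on the pairs of a causal context and a position $i$ with the following property. For every $\T\in\TC$, we have $y_i^l=\Gamma(v_i)$, where the dictionary dominates $v$ and $\Gamma$ is $\Delta^{-C}$-holomorphic on the range of $v$.
\end{lemma}

\begin{proof}
For $l=0$ take $v_i=x_i$. Assume the statement for $l-1$, with data $v'$ and $\Gamma'$. By (H2) and Lemma~\ref{lem:taylor}(b), $G_l(y_i^{l-1})$ has a dictionary of size at most $\exp(\Delta^{-C_2})$ at some exponent $2^j\theta$, $j\le C$. Put $J=\lceil4\Delta^{-C_2-1}/\theta\rceil$, so that $J\le\Delta^{-C}$.

\emph{Windows.} Starting from $a_J=i$, set
\[
a_{r-1}=\min\big\{\lceil a_r/(1+\Delta)\rceil,\ a_r-1\big\}
\]
if $a_r\ge1$, and $a_{r-1}=0$ otherwise. Each window $(a_{r-1},a_r]$ is short, early or empty. Moreover $a_r-a_{r-1}\ge\Delta a_r/4$, so $a_0/i\le e^{-J\Delta/4}$. Let $(\lambda_r,E_r)$ be the data of the $r$th window.

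\emph{The remote past.} By \eqref{eq:average}, the term
\[
p_i=\frac1i\sum_{j\le a_0}G_l(y_j^{l-1})=\frac{a_0}{i}\,m^l_{a_0}
\]
has a dictionary of size at most $e^{-\theta J\Delta/4}\exp(\Delta^{-C_2})\le1$. Together with Lemma~\ref{lem:window}, this shows that a cheap dictionary dominates
\[
v_i=\Big(v'_{\max\{a_0,1\}},\ x_i,\ p_i,\ (\lambda_r,E_r)_{r\le J}\Big).
\]

\emph{Reconstruction.} Define $\Gamma$ as follows. Compute $m_{a_0}^{<l}$ with $\Gamma'$. Apply \eqref{eq:transition} $J$ times to the levels $1,\dots,l$, starting level $l$ from $0$. Then add $p_i$ to level $l$. Since $\prod_r(1-\lambda_r)=a_0/i$, the result is $m_i^{\le l}$.

It remains to bound the radius of holomorphy of this recursion. Perturb its initial state and all $\lambda_r$ and $E_r$ by less than $\eta$. Let $e_r^k$ be the resulting error at level $k$ after $r$ windows. As long as all errors are smaller than $\rho$, (H1) and $0\le\lambda_r\le1$ give
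\[
e_r^k\le e_{r-1}^k+C\eta+C\max_{k'<k}e_{r-1}^{k'} .
\]
Only lower levels enter the last term. Induction on $k$ therefore gives $e_r^k\le(CJ)^k\eta$. So the recursion is holomorphic and bounded on a neighbourhood of radius $\rho(CJ)^{-L}\ge\Delta^C$. Composing with $\Gamma'$ by (H2) completes the proof.
\end{proof}

By Lemma~\ref{lem:prefix}, (H2) and Lemma~\ref{lem:taylor}(b), the class $\TC$ on $\Z_\causal$ has a dictionary of size at most $\exp(\Delta^{-C})$ at an exponent at most $C\theta$. Lemma~\ref{lem:entropy} gives
\[
\log H_\causal(e^{-n})\lesssim\theta n+\exp\big(C\theta^{-1}\log(1/\theta)\big)+\log n .
\]
Take $\theta=C_3\log\log n/\log n$, with $C_3$ so large that the middle term is at most $\sqrt n$. This completes the upper bounds in Theorem~\ref{thm:entropy}.

\subsection{Step 4: Lower Bounds}

All networks in this step have norms at most $1$ and identity layer norms, with $\omega=0$, $\gamma_i=1$ and $\beta_i=0$.\footnote{The entropy bounds are the same if $\omega=1$ is required. After padding with many zero coordinates, the mean and the variance tend to $0$, so $\LN$ tends uniformly to the identity.} Each attention layer has one head with zero scores. It averages one group of coordinates over $\Nb(i)$ and writes the average into a \emph{spare} group, which the previous layer has set to zero. Unused blocks are identities.

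\begin{definition}
Let $w\ge1$. Points $y_1,\dots,y_K\in[-1,1]^F$ are \emph{$w$-resolved} if $K\le e^w$ and there are polynomials $P_a$ with $P_a(y_b)=\one\{a=b\}$, whose coefficients have $\ell_1$-norm at most $e^w$ and whose degree is at most some $k\le w$ with $\tau_k\ge e^{-w}$.
\end{definition}

We shall use the following estimate. The Lagrange polynomials $\prod_{j\ne r}(pt-j)/(r-j)$ of the nodes $0,1/p,\dots,1$ have total coefficient $\ell_1$-norm at most
\begin{equation}\label{eq:lagrange}
\sum_{r=0}^p\frac{(2p)^p}{r!\,(p-r)!}=\frac{(4p)^p}{p!}\le11^p .
\end{equation}

\begin{lemma}[Interpolation by one perceptron]\label{lem:interpolate}
There is $C=C(\sigma)$ such that, if $y_1,\dots,y_K$ are $w$-resolved and $v_1,\dots,v_K\in[-1,1]^{F'}$ are arbitrary, then some perceptron layer with $W_1=0$ and norms at most $1$ satisfies $\PL(y_b)=e^{-Cw}v_b$ for all $b$.
\end{lemma}

\begin{proof}
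Let $\mathcal P(\Lambda)$ be the set of finite sums $\sum_rc_r\sigma(\langle u_r,y\rangle+b_r)$ with $\|u_r\|_1\le1$, $|b_r|\le1$ and $\sum_r|c_r|\le\Lambda$. Fix $\eta\in(0,1]$ with $|\sigma_j(b)|\eta^j\le C\,30^{-j}$ for all $j$ and all $|b|\le1$.

Let $m\le k\le p$. By \eqref{eq:lagrange}, there are weights $c_0,\dots,c_p$ with $\sum_r|c_r|\le11^p$ such that $\sum_rc_rQ(r/p)$ is the $m$th coefficient of $Q$, for every polynomial $Q$ of degree at most $p$. Apply them to the Taylor series of $s\mapsto\sigma(b+s\eta t)$. For $|t|\le1$ this gives
\[
\Big|\sum_rc_r\,\sigma(b+r\eta t/p)-\sigma_m(b)\,\eta^mt^m\Big|\le C(11/30)^p\le Ce^{-p}.
\]
Choose $b$ with $|\sigma_m(b)|\ge e^{-w}$. By polarization, a monomial of degree $m$ in $y$ is a combination of powers $\langle u,y\rangle^m$, $\|u\|_1\le1$, of total weight at most $m^m/m!\le e^w$. Hence, on $[-1,1]^F$, each $P_a$ is within $e^{Cw-p}$ of some $f_a\in\mathcal P(11^pe^{Cw})$.

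Take $p$ to be a constant multiple of $w$, large enough that this error is at most $1/(2K)$. The matrix $(f_a(y_b))$ then has an inverse of norm at most $2$. Applying this inverse to $(f_a)$ gives $\tilde f_a\in\mathcal P(e^{Cw})$ with $\tilde f_a(y_b)=\one\{a=b\}$. Every coordinate of $\sum_a\tilde f_av_a$ lies in $\mathcal P(Ke^{Cw})$. Since $K\le e^w$, rescaling proves the lemma.
\end{proof}

Call contexts $z_1,\dots,z_K$ \emph{$(l,n)$-shattered} if, for all $F'$ and all $v_1,\dots,v_K\in[-1,1]^{F'}$, some network of depth $l$ has the state $e^{-n}v_a$ at the last position of $z_a$, for every $a$. This property is preserved when $n$ increases. If $l\le L$, then $\TC$ takes all values $\pm e^{-n}$ on these contexts, so its entropy at scale $e^{-n}/2$ is at least $K\log2$. It therefore suffices to find, for every large integer $n$, contexts in $\Z_\star$ that are $(l,n)$-shattered with $l\le L$ and
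\begin{equation}\label{eq:shatter}
\log K\ge c\,\psi_\star(n).
\end{equation}

We use two kinds of resolved set.
\begin{itemize}
\item[(R1)] By \eqref{eq:lagrange}, products of Lagrange polynomials resolve the grid $\{0,1/q,\dots,1\}^d$, $q\ge2$. We may take $w=Cq$ if $\sigma$ is nondegenerate, and $w=Cq\log q$ if it is weakly nondegenerate.
\item[(R2)] Let $0<t\le1$ and $K\ge2$. The points $t\one_S$, for the $k$-element sets $S\subseteq[K]$, are resolved by the monomials $\prod_{a\in S}(y_a/t)$. Under weak nondegeneracy we may take $w=Ck\log(K/t)$.
\end{itemize}

\paragraph{Full attention.}
By (R1) and Lemma~\ref{lem:interpolate}, the embedding can send the $K_0=(q+1)^d$ grid points to $e^{-Cq}$ times distinct basis vectors, followed by spare zeros. Let $k=\lfloor K_0/2\rfloor$. For each set $S$ of $k$ grid points, take a context that lists $S$. The first attention layer writes $e^{-Cq}\one_S/k$ into the spare group. By (R2) and Lemma~\ref{lem:interpolate}, these $\binom{K_0}k\ge2^k$ contexts are $(1,Cq^{d+1})$-shattered. Taking $q\asymp n^{1/(d+1)}$ proves \eqref{eq:shatter}.

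\paragraph{Arbitrary masks.}
We show by induction on $l\ge2$ that, for large $n$, there are $\exp\big(cn/(\log^{(l-1)}n)^{1/d}\big)$ contexts of length at most $n$ that are $(l,n)$-shattered. Put
\[
w=\big\lceil C_4\log n\cdot(\log^{(l-1)}n)^{1/d}\big\rceil .
\]
If $C_4$ is large, there are $n^2$ contexts $z_a$ of length at most $w$ that are $(l-1,w)$-shattered. For $l=2$ this follows from the preceding paragraph, since $w^{d/(d+1)}\ge C_4^{d/(d+1)}\log n$. For $l>2$ it follows from the induction hypothesis, since $\log^{(l-2)}w\le2\log^{(l-1)}n$ for large $n$.

Choose the first $l-1$ blocks and the embedding so that $z_a$ ends in the state $e^{-w}(e_a,0)$. For a $k$-element set $S\subseteq[n^2]$, concatenate the $z_a$ with $a\in S$, each keeping its own mask. Append one position that attends exactly to their last positions. There, attention layer $l$ produces $e^{-w}\one_S/k$. By (R2) and Lemma~\ref{lem:interpolate}, the new contexts are $(l,Ckw)$-shattered. Take $k=\lfloor n/(Cw)\rfloor$ with $C\ge2$. The new contexts then have length at most $n$, and
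\[
\log\binom{n^2}k\ge k\log n\ge\frac{cn}{(\log^{(l-1)}n)^{1/d}} .
\]

\paragraph{Causal attention.}
Set
\[
q=\Big\lfloor\frac{\log n}{\log\log n}\Big\rfloor,\qquad
r=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad
A=\lfloor q^2/2\rfloor-1 .
\]
Since $d\ge2$, the grid contains $2A+2$ distinct points. Name them $s^+$ and $s^-$ for $s\in[A]$, together with $\bullet$ and $\circ$. By (R1) and Lemma~\ref{lem:interpolate}, the embedding can act by
\[
s^\pm\mapsto t(\pm e_s,0,0),\qquad \bullet\mapsto t(0,1,0),\qquad\circ\mapsto0,
\qquad\text{where } t=n^{-C}.
\]
The three groups are a value in $\R^A$, a marker in $\R$, and a spare group in $\R^A$.

For large $n$ we have $\binom Ar\ge(A/r)^r\ge n^2$. Choose distinct $r$-element sets $V_1,\dots,V_{n^2}\subseteq[A]$. For a $k$-element set $S\subseteq[n^2]$, build a causal context $z_S$ from $n^2$ rounds. Round $a$ lists the tokens $s^+$ with $s\in V_a$, then $\bullet$ if $a\in S$ and $\circ$ otherwise, and then the tokens $s^-$ with $s\in V_a$. The length is $M=n^2(2r+1)\le n^3$.

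The values in a completed round cancel. At the middle position $i_a$ of round $a$, the first attention layer therefore writes $\bar y_a=t\one_{V_a}/i_a$ into the spare group, whatever $S$ is. Let $Q_a(y)=\prod_{s\in V_a}(i_ay_s/t)$. In the variables $(\xi,y)$ of the marker and the spare group, the polynomials $(\xi/t)Q_a$ and $(1-\xi/t)Q_a$ show that the $2n^2$ points $(t,\bar y_a)$ and $(0,\bar y_a)$ are $(Cr\log n)$-resolved. Lemma~\ref{lem:interpolate} gives a perceptron layer $f$ with
\[
f(t,\bar y_a)=2t'(e_a,0),\qquad f(0,\bar y_a)=0,\qquad t'\ge n^{-Cr}.
\]
In the first block we use $\frac12\big(f(\xi,y)-f(0,y)\big)$, which is again a perceptron layer with norms at most $1$. It equals $t'(e_a,0)$ at a token $\bullet$ in round $a$. It vanishes at every other position, because $\xi=0$ there.

At the last position, the second attention layer thus produces $t'\one_S/M$. By (R2) and Lemma~\ref{lem:interpolate}, the contexts $z_S$ are $(2,Ckr\log n)$-shattered. With $k=\lfloor n/(Cr\log n)\rfloor$,
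\[
\log\binom{n^2}k\ge k\log n\ge\frac{cn}r\ge c\,\frac{n\log\log n}{\log n}.
\]
This proves \eqref{eq:shatter} in all three cases and completes the proof of Theorem~\ref{thm:entropy}.\qed

\section{Proof of the Statistical Results}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
Run the exponentially weighted average forecaster on an $\varepsilon$-net of $\TC$, with $\varepsilon=N^{-1/2}$. The squared loss on $[-\bar Y,\bar Y]$ is $1/(8\bar Y^2)$-exp-concave. Hence, on every sequence, the regret against each member of the net is at most $8\bar Y^2H_\star(\varepsilon)$ \cite[Section~3.3]{CBL}. Compare with a member $\T_0$ within $\varepsilon$ of $\T^\star$. Admissibility gives
\[
\E\big[(\widehat Y_t-Y_t)^2-(\T_0(Z_t)-Y_t)^2\big]
=\E\big(\widehat Y_t-\T^\star(Z_t)\big)^2-\E\big(\T_0(Z_t)-\T^\star(Z_t)\big)^2 .
\]
Thus $\mathcal M_N^\star\le\big(1+8\bar Y^2H_\star(N^{-1/2})\big)/N$, and Theorem~\ref{thm:entropy} applies.

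\paragraph{Lower bound.}
We use Assouad's argument. Suppose that $\TC$ takes all values $\pm t$ on $K$ contexts of $\Z_\star$, where $t\le1/2$. We claim that
\begin{equation}\label{eq:assouad}
\mathcal M_N^\star\ge\tfrac14\min\{t^2,\ K/(6N)\}.
\end{equation}
By shrinking $w_{\rm out}$, we may assume that $t^2$ equals this minimum. Draw the $K$ signs uniformly. Let the contexts be i.i.d.\ uniform on the $K$ given ones, with labels in $\{\pm1\}$ of the prescribed mean. Flipping one sign changes the law of $N$ observations by a Kullback--Leibler divergence of
\[
\frac NK\,t\log\frac{1+t}{1-t}\le\frac{3Nt^2}K\le\frac12 .
\]
By Pinsker's inequality, each prediction fails to have the correct sign with probability at least $1/4$, and then its squared error is at least $t^2$. This proves \eqref{eq:assouad}.

Apply \eqref{eq:shatter} with $n=\lfloor\frac14\log N\rfloor$ and $t=e^{-n}$. Then $t^2\ge N^{-1/2}$ and $K\ge\exp(c\,\psi_\star(\log N))$. Since $\psi_\star(\log N)=o(\log N)$, the lower bound follows from \eqref{eq:assouad}.\qed

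\subsection{Proof of Proposition~\ref{prop:relu}}

Fix an integer $D\ge1$; constants in this proof may depend on $D$. The hat function $\mathrm{ReLU}(s+1)-2\,\mathrm{ReLU}(s)+\mathrm{ReLU}(s-1)$ equals $\one\{s=0\}$ on the integers. Using rescaled hats, the embedding can send the tokens $je_1/(D+1)$, $0\le j\le D$, to $0,c_1e_1,\dots,c_1e_D$, where $c_1=1/(4D+4)$.

For $u\in\{0,\dots,q-1\}^D$, take a context of length $Dq$ with $u_j$ copies of token $j$ for $1\le j\le D$, filled up with token $0$. At its last position, full or causal attention produces $y=c_1u/(Dq)$.

By Fourier inversion on $(\mathbb Z/q)^D$ and the Cauchy--Schwarz inequality, every $\pm1$-valued function of $u$ has the form
\[
\sum_{\xi\in\{0,\dots,q-1\}^D}g_\xi(\langle\xi,u\rangle),\qquad
g_\xi:\mathbb Z\to\R,\qquad\sum_\xi\|g_\xi\|_\infty\le q^{D/2}.
\]
The integer $\langle\xi,u\rangle$ takes at most $Dq^2$ values, so each term is a combination of that many hats. Moreover,
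\[
\mathrm{ReLU}\big(\langle\xi,u\rangle-j\big)
=\frac{D^2q^2}{c_1}\,\mathrm{ReLU}\Big(\Big\langle\frac{\xi}{Dq},y\Big\rangle-\frac{c_1j}{D^2q^2}\Big),
\]
and for $|j|\le Dq^2$ the neuron on the right has norms at most $1$. The total outer weight is at most $Cq^{D/2+4}$. So $\TC$ takes all values $\pm cq^{-D/2-4}$ on $q^D$ contexts. With $q=\lceil N^{1/(2D+8)}\rceil$, \eqref{eq:assouad} gives
\[
\mathcal M_N^\star\ge cN^{-\frac{D+8}{2D+8}}=cN^{-\frac12-\frac2{D+4}}.
\]
Choose $D$ with $2/(D+4)\le\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

\paragraph{Entropy of the influences.}
For a context, let $\pi_{ik}=\one\{k\in\Nb(i)\}/|\Nb(i)|$, and let $p^l=\big((\mathrm{Id}+\pi)/2\big)^l$, which is a stochastic matrix. Let $\partial$ denote the derivative in coordinate $r$ of token $j$. Differentiating \eqref{eq:normal} shows, by induction on $l$, that $\partial y_i^l=p^l_{ij}\,\dot y_i^l$, where $\dot y_i^0=\one\{i=j\}e_r$ and
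\[
\dot y_i^l=\Bigg(\frac{p^{l-1}_{ij}}{p^l_{ij}}\,\dot y_i^{l-1},\ \
\sum_k\frac{\pi_{ik}\,p^{l-1}_{kj}}{p^l_{ij}}\,DG_l(y_k^{l-1})\,\dot y_k^{l-1}\Bigg),
\]
with $0/0=0$. The weights in this formula are nonnegative, sum to at most $2$, and do not depend on $\T$. In particular $\|\dot y_i^l\|\le C$. By Cauchy's estimate, the map $(y,\dot y)\mapsto\big(y,\dot y,G_l(y),DG_l(y)\dot y\big)$ is $C$-holomorphic on the values that occur.

Work on the set of all tuples $(z,i,j,r)$. The pair $(y^0,\dot y^0)$ has a finite dictionary. Starting at exponent $2^{-L-3}$, apply Lemma~\ref{lem:taylor}(b) $L+1$ times, using \eqref{eq:average} in between. We obtain a dictionary of size at most $C$ at exponent $1/4$ that dominates both $\T$ and $\partial\T/p^L_{Mj}$. By Lemma~\ref{lem:entropy}, $\TC$ has diameter at most $C$ and entropy at most $C/\varepsilon$ in the norm
\[
\|\T\|_*=\|\T\|_\infty+\sup_{z,j,r}|\partial\T(z)|/p^L_{Mj}.
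\]
Since $\sum_jp^L_{Mj}=1$, we have $\Inf(\T-\T')\le d\,\|\T-\T'\|_*$ for every fixed length and mask.

Put $g_\T=\ell(\T,f^\star)$. Then $\Inf(g_\T)\le C$. The identity
\[
g_\T-g_{\T'}=(\T-\T')\int_0^1\partial_1\ell\big(\T'+s(\T-\T'),f^\star\big)\,ds
\]
also gives $\Inf(g_\T-g_{\T'})\le C\|\T-\T'\|_*$.

\paragraph{Concentration.}
We use the martingale argument for contracting kernels, as in \cite{Djellout}. For $g:\I^M\to\R$, regard $S_g=\sum_{t\le N}g(Z_t)$ as a function of $X_1,\dots,X_{N+M-1}$. Its Lipschitz constants $\lambda_s$ in these variables satisfy $\lambda_s\le\Inf(g)$ and $\sum_s\lambda_s\le N\Inf(g)$. By Assumption~\ref{ass:chain} and backward induction, $\E[S_g\mid X_1,\dots,X_s]$ is Lipschitz in $X_s$ with constant $\Lambda_s=\sum_{u\ge s}\kappa^{u-s}\lambda_u$. The martingale increments are therefore bounded by $2\sqrt d\,\Lambda_s$, and
\[
\sum_s\Lambda_s^2\le\max_s\Lambda_s\cdot\sum_s\Lambda_s\le\frac{N\Inf(g)^2}{(1-\kappa)^2}.
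\]
By Azuma's inequality, the process $\T\mapsto\mathcal R^{(N)}(\T)-\E\mathcal R^{(N)}(\T)$ has sub-Gaussian increments for the metric $C\|\cdot\|_*/\big((1-\kappa)\sqrt N\big)$. Its value at $\T=0$ is sub-Gaussian with scale $C/\big((1-\kappa)\sqrt N\big)$. The entropy integral $\int_0^C\sqrt{C/\varepsilon}\,d\varepsilon$ is finite. The tail form of Dudley's inequality \cite[Theorem~8.1.6]{Vershynin} thus gives, with probability at least $1-\delta$,
\[
\sup_{\T\in\TC}\big|\mathcal R^{(N)}(\T)-\E\mathcal R^{(N)}(\T)\big|\le\frac C{1-\kappa}\sqrt{\frac{\log(2/\delta)}N}.
\]

\paragraph{Non-stationarity.}
The same backward induction shows that $x\mapsto\E[g_\T(Z_t)\mid X_1=x]$ is $C\kappa^{t-1}$-Lipschitz. Hence $|\mathcal R_t(\T)-\mathcal R_\infty(\T)|\le C\kappa^{t-1}$. For $t\ge N$ it follows that
\[
\big|\mathcal R_t(\T)-\E\mathcal R^{(N)}(\T)\big|\le\frac{C}{(1-\kappa)N}.
\]
Adding the last two displays completes the proof.\qed

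\end{document}
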